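\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}

\newcommand{\dft}[1]{\emph{\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DISJ}{\mathrm{DISJ}}
\DeclareMathOperator{\rk}{rk}

\title{Distributed Simplex Counting and Detection in Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adamson, Rosenbaum, and Spirakis recently gave nearly optimal distributed
algorithms for enumerating the simplices of an $r$-uniform hypergraph. Their
lower bounds rely on the output being long. We study how much can be saved by
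only counting the simplices, or only detecting one. Messages have
$\Theta(\log n)$ bits, and a count is reported as the sum of the vertices'
outputs. We show that (1)~for fixed $r\ge3$ in the CLIQUE model, randomized
counting requires $\Omega(n^{r-2}/\log n)$ rounds and deterministic detection
requires $n^{r-2-o(1)}$ rounds, within a factor $n^{1/(r+1)+o(1)}$ of
enumeration; (2)~in sparse hypergraphs in the PRIMAL CONGEST model, counting
and deterministic detection have complexity $n/2^{\Theta(\sqrt{\log n})}$ in
the worst case over all ranks $r\ge3$; (3)~in the same setting at rank
$\lceil2\log n\rceil$, counting takes $O(1)$ rounds while enumeration requires
$\Omega(n/\log^5n)$; and (4)~a polynomial saving for randomized detection in
this setting, uniformly over all ranks, is equivalent to a polynomial saving
for randomized number-on-forehead set disjointness with some constant number of
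players.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a distributed hypergraph algorithm, the $n$ vertices of a hypergraph
$H=(V,E)$ are processors. Each starts out knowing the edges that contain it,
and they exchange messages in synchronous rounds. Adamson, Rosenbaum, and
Spirakis~\cite{ARS} developed a family of bandwidth-limited models for this
setting. We consider two of them.
\begin{description}
\item[CLIQUE] Any two vertices may exchange $\Theta(\log n)$ bits per round.
\item[PRIMAL CONGEST (PC)] Two vertices may exchange $\Theta(\log n)$ bits per
round if some edge contains both.
\end{description}

A \dft{simplex} in an $r$-uniform hypergraph is a set of $r+1$ vertices all of
whose $r$-subsets are edges. For fixed $r$, listing all simplices takes
$\Theta(n^{r-2+1/(r+1)}/\log n)$ rounds of CLIQUE~\cite{ARS}. In \dft{sparse}
hypergraphs, whose edge sizes sum to $O(n)$, it takes $O(n)$ rounds of PC, and
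no bound $O(n^{1-\varepsilon})$ holds for all ranks~\cite{ARS}.

Both lower bounds hold because some vertex has to write down many simplices.
They give no information about an algorithm that reports only the number of
simplices, which is often the statistic of interest. For graphs ($r=2$) this
distinction matters. Triangles can be counted in $O(n^{0.158})$ rounds of
CLIQUE~\cite{CKKLPS}, polynomially faster than they can be listed, and lower
bounds for decision problems in that model face a barrier from circuit
complexity~\cite{DKO}. One might therefore hope to avoid the factor $n^{r-2}$,
or the linear cost in sparse hypergraphs, by asking for less than a list.

We show that the factor $n^{r-2}$ essentially remains, both for counting and
for deterministic detection. In sparse hypergraphs these two tasks are easier
than enumeration, and we determine the worst-case saving to be
$2^{\Theta(\sqrt{\log n})}$.

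\subsection{Our Contributions}

In the \dft{counting} task each vertex outputs a non-negative integer, and the
outputs must sum to the number of simplices. In the \dft{parity} and
\dft{detection} tasks each vertex outputs a bit. For parity, the XOR of the
bits must be the number of simplices modulo~$2$. For detection, their OR must
say whether a simplex exists. With no further communication, enumeration solves
counting, and counting solves both parity and detection.

Section~\ref{sec:clique} treats hypergraphs of fixed rank.

\begin{theorem}[Informal]\label{thm:clique-inf}
Fix $r\ge3$. The following hold in the CLIQUE model.
\begin{enumerate}
\item Parity and counting require $\Omega(n^{r-2}/\log n)$ rounds, even for
randomized algorithms on a uniformly random $r$-uniform hypergraph.
\item Deterministic detection requires $n^{r-2-o(1)}$ rounds. For $r\ge5$,
randomized detection requires $n^{r/2-2-o(1)}$ rounds.
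\item A lower bound of $\omega(n^{r-2}/\log n)$ for parity or detection would
show that the corresponding Boolean function has no circuits of linear size and
logarithmic depth.
\end{enumerate}
\end{theorem}

Section~\ref{sec:sparse} contains our main result, in which the rank may grow
with $n$.

\begin{theorem}[Informal]\label{thm:sparse-inf}
Consider sparse $r$-uniform hypergraphs, $r\ge3$, in the PC model.
\begin{enumerate}
\item For $r\le\log n$, counting and parity (deterministic or randomized) and
deterministic detection have complexity $n\cdot2^{-\Theta(r+(\log n)/r)}$. In
the worst case over all ranks, their complexity is
$n\cdot2^{-\Theta(\sqrt{\log n})}$.
\item For $r=\lceil2\log n\rceil$, counting takes $O(1)$ rounds
deterministically, while randomized enumeration requires $\Omega(n/\log^5n)$
rounds.
\item In the worst case over all ranks, randomized detection requires
$n^{1/2-o(1)}$ rounds. It can be solved in $n^{1-\Omega(1)}$ rounds if and only
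if, for some constant number of players, number-on-forehead disjointness on $M$
elements has randomized complexity $M^{1-\Omega(1)}$.
\end{enumerate}
\end{theorem}

The complexity of counting is thus not monotone in the rank. It peaks when
$r=\Theta(\sqrt{\log n})$, and it falls to a constant at a rank where
enumeration is almost as hard as it can be. Item~2 also sharpens the
$\Omega(n^{1-\varepsilon})$ bound of~\cite{ARS}: over all ranks, their $O(n)$
simplex enumeration algorithm is optimal up to a polylogarithmic factor.

\subsection{Related Work}

The results of~\cite{ARS} extend the triangle enumeration algorithm of Dolev,
Lenzen, and Peled~\cite{DLP} and the lower bound of Izumi and Le
Gall~\cite{ILG}. Our enumeration lower bound is a counting version of the
latter argument, applied to a much denser random hypergraph.

For triangle detection in CONGEST, Assadi and Sundaresan~\cite{AS} proved a
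lower bound of $\Omega(\log\log n)$, which Danieli and Waizer~\cite{DW} raised
to $\Omega(\log n/\log\log n)$. Two-party reductions give polynomial bounds for
larger cliques in graphs~\cite{CK} and for counting simplices in data
streams~\cite{CH}. They do not apply to our problems, because any two vertices
of a simplex together see all of its faces. We know of no earlier polynomial
lower bound for counting or detecting simplices in CLIQUE or PC.

The closest earlier work is that of Drucker, Kuhn, and Oshman~\cite{DKO}. They
used Ruzsa--Szemer\'edi graphs~\cite{RS} to reduce three-player disjointness in
the number-on-forehead (NOF) model~\cite{CFL} to triangle detection in the
\emph{broadcast} congested clique. They also showed that the unicast clique can
simulate circuits. Sections~\ref{sec:detection} and~\ref{sec:barrier} adapt
these two ideas to hypergraphs, where they give a lower bound and a nearly
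matching barrier in the same, unicast, model. We use the disjointness bounds of
Rao and Yehudayoff~\cite{RY} and Sherstov~\cite{She} as black boxes.

Our parity bound uses the discrepancy method of Babai, Nisan, and
Szegedy~\cite{BNS}, which Raz~\cite{Raz} applied to multilinear functions such
as matrix products. Our part is the estimate for the multilinear form that
counts simplices. Our counting algorithm is built on Grolmusz's protocol for
generalized inner product~\cite{Gro}, in which one player announces a bit
pattern that does not occur. We combine it with the ordering of vertices by
degree that is standard in triangle listing~\cite{CN}.

\subsection{Technical Overview}

\subsubsection*{Lower bounds}
Take $r+1$ parts of $q$ vertices each. A simplex with one vertex in each part
has one face missing each part, and the vertices of part $i$ see all faces
except those that miss part $i$. The parts therefore behave as the players of
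an NOF protocol. Each forehead carries $q^r$ bits, whereas a round moves only
about $(rq)^2$ messages through the whole network. For graphs these quantities
are comparable. From $r=3$ onwards there is a polynomial gap.

We show that parity needs $\Omega(q^r/4^r)$ bits of communication. The
discrepancy method reduces this to showing that $q^{r-1}$ dependent random
matrices are exponentially unlikely to have small total rank. We split them
into $q$ classes of independent matrices and apply H\"older's inequality. For
detection, we embed a disjointness instance with almost $q^r$ elements.
Sparsity allows $q^r\approx n$, so the resulting number of rounds is about
$n/(n^{2/r}4^r)$. This is largest when $r\approx\sqrt{\log n}$.

\subsubsection*{Algorithms}
Both losses in this expression are real, up to the constants in their
exponents. Order the vertices by degree, and let the first vertex of a set be
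its leader. In a sparse hypergraph a vertex leads only $O(n^{1-1/r})$ edges,
and at small rank it can send them all.

At large rank, a leader looks at the $(r+1)$-sets it leads in which it sees at
least two faces. There are $O(n)$ of them. It groups them into blocks of about
$2^r$ sets, and for each block it announces a pattern of present and absent
faces that occurs nowhere in the block. A telescoping identity then writes the
number of simplices as a sum of terms, each known to a single neighbor. The
leader learns the count without any simplex being identified.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hypergraph Definitions}

All hypergraphs are $r$-uniform with $r\ge3$, and $r$ is called the \dft{rank}.
Logarithms are to base~$2$. The \dft{faces} of an $(r+1)$-set are its
$r$-subsets, and $s(H)$ is the number of simplices of $H$. The \dft{size} of
$H$ is $\sum_{e\in E}|e|=\sum_{v\in V}\deg(v)$. We fix a constant $c_0\ge3$ and
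call $H$ sparse if its size is at most $c_0n$. Two vertices are \dft{neighbors}
if some edge contains both. In the random hypergraph $H(n,r,1/2)$, each $r$-set
is an edge independently with probability $1/2$.

\subsection{Computational Models}

As in~\cite{ARS}, vertices have distinct $O(\log n)$-bit IDs, each vertex knows
the members of its incident edges, and local computation is free. The
parameters $n$, $r$, and $c_0$ are known to all. A randomized algorithm or
protocol may err with probability $1/3$ on each input.

Our lower bounds allow shared coins. In them, the IDs are $1,\dots,n$, and each
vertex receives its incident edges in lexicographic order. After encoding
silence as a message, we may assume that every message has exactly
$B=\Theta(\log n)$ bits.

The outputs of a counting algorithm stay at the vertices, as they do for
enumeration. Adding them up in a connected sparse hypergraph costs a further
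$O(D)$ rounds of PC, where $D$ is the diameter. Our upper bounds do not include
this step.

\begin{lemma}\label{lem:pad}
Let $k\le n$. A $T$-round PC algorithm for enumeration, counting, parity, or
detection in sparse $n$-vertex hypergraphs yields a $T$-round CLIQUE algorithm,
with the same bandwidth $B$, for the same task in $k$-vertex hypergraphs of
size at most $n$.
\end{lemma}
\begin{proof}
Add $n-k$ isolated vertices. Vertex $1$ simulates them and merges their outputs
with its own.
\end{proof}

\begin{remark}
When $rk\le n$, as in our applications, the padded hypergraph can be made
connected at the cost of a factor $O(r)$ in the number of rounds. Arrange all
$n$ vertices in a line with the original ones at least $r$ apart. Add a chain
of edges, each consisting of $r$ consecutive vertices and overlapping the next,
so that every vertex lies in one or two of them. This adds at most $2n$ to the
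size. The new vertices have degree less than $r$ and so lie in no simplex.
Vertex $1$ simulates them, exchanging at most $2r$ additional messages with
each original vertex in each direction per round.
\end{remark}

\subsection{Number-on-Forehead Communication}

In the NOF model there are $\ell$ players and $\ell$ inputs, and player $i$
sees every input except the $i$th. The players write on a common blackboard,
and the cost is the number of bits written. For a deterministic protocol, the
indicator function of the inputs that produce a given transcript is a product
$\prod_i\varphi_i$, where $\varphi_i$ is $\{0,1\}$-valued and does not depend
on the $i$th input. The following standard inequality is proved by $r$
applications of Cauchy--Schwarz.

\begin{lemma}[\cite{BNS}, see also~\cite{Raz}]\label{lem:bns}
Let $A_0,\dots,A_r$ be independent random variables with finite ranges. Let $f$
be a $\pm1$-valued function of them, and let $\varphi_i$ be a $[-1,1]$-valued
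function of them that does not depend on $A_i$. Then
\[
\Bigl|\E\Bigl[f\prod_{i=0}^r\varphi_i\Bigr]\Bigr|^{2^r}\le
\E\,\Bigl|\E_{A_0}\prod_{\omega\in\{0,1\}^r}
f(A_0,A_1^{\omega_1},\dots,A_r^{\omega_r})\Bigr|,
\]
where the outer expectation is over independent copies $A_i^0,A_i^1$ of $A_i$
for $1\le i\le r$.
\end{lemma}

In $\DISJ_{\ell,M}$ the inputs are $\ell$ subsets of an $M$-element universe,
and the players must decide whether some element lies in all of them.

\begin{theorem}[\cite{RY,She}]\label{thm:disj}
The deterministic NOF complexity of $\DISJ_{\ell,M}$ is $\Omega(M/4^\ell)$, and
its randomized NOF complexity is $\Omega(\sqrt M/(\ell\,2^\ell))$. The implied
constants are absolute.
\end{theorem}

\section{Simplex Counting and Detection in the CLIQUE Model}\label{sec:clique}

Our goal in this section is the following theorem.

\begin{theorem}\label{thm:clique}
Fix $r\ge3$. The following hold in the CLIQUE model, and hence in the PC model.
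\begin{enumerate}
\item There is a constant $c>0$ such that every algorithm using at most
$c\,n^{r-2}/\log n$ rounds solves parity on $H(n,r,1/2)$ with probability at
most $1/2+2^{-\Omega(n^r)}$.
\item Deterministic detection requires $n^{r-2}\,2^{-O(\sqrt{\log n})}$ rounds.
\item If $r\ge5$, randomized detection requires
$n^{r/2-2}\,2^{-O(\sqrt{\log n})}$ rounds.
\end{enumerate}
\end{theorem}

Section~\ref{sec:sparse} needs the intermediate results for growing $r$, so we
keep their dependence on $r$ explicit. We work in the CLIQUE model on $k$
vertices with bandwidth $B$. Let $q\ge2$ satisfy $(r+1)q\le k$. Fix disjoint
vertex sets $V_0,\dots,V_r$, each identified with $\Z_q$.

An $r$-set has \dft{type $i$} if it has one vertex in each $V_j$ with $j\ne i$.
All other $r$-sets are \dft{untyped}. A \dft{transversal} is a set with one
vertex in each part, written $x=(x_0,\dots,x_r)\in\Z_q^{r+1}$. Its face of type
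$i$ is denoted $x_{-i}$. Let $A_i\in\F_2^{\Z_q^r}$ be the indicator vector of
the edges of type $i$.

\begin{lemma}\label{lem:sim}
Fix the set of untyped edges. A $T$-round algorithm for parity or detection
yields an NOF protocol with inputs $A_0,\dots,A_r$ that produces the same
answer and costs at most $k^2BT+r+1$ bits.
\end{lemma}
\begin{proof}
Player $i$ simulates the vertices of $V_i$. No edge of type $i$ meets $V_i$, so
she knows their initial states. Player $0$ also simulates the vertices outside
the parts, which lie only in untyped edges. In each round all $k(k-1)$ messages
are written on the blackboard. At the end, each player writes the XOR or the OR
of the outputs of her vertices.
\end{proof}

\subsection{Parity Lower Bound}

\begin{proposition}\label{prop:parity}
Fix the set of untyped edges, and let $A_0,\dots,A_r$ be independent and
uniform. A $T$-round algorithm solves parity with probability at most
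\[
\frac12+2^{k^2BT+r}\exp\bigl(-q^r/4^{r+1}\bigr).
\]
\end{proposition}

Modulo $2$, the number of transversal simplices is the multilinear form
\[
F(A_0,\dots,A_r)=\sum_{x\in\Z_q^{r+1}}\ \prod_{i=0}^rA_i(x_{-i}).
\]
We need to show that $F$ very rarely vanishes as a linear form in $A_0$. We
begin with an estimate for one random matrix. The bound on the probability of a
subspace in its proof goes back to Odlyzko~\cite{Odl}.

\begin{lemma}\label{lem:matrix}
Let $q\ge2$ and $0<\rho\le1/2$. Let $W$ be a $q\times q$ matrix over $\F_2$
whose entries are independent and equal to $1$ with probability $\rho$. Then
$\E\,2^{-q\rk W}\le\exp(-\rho q^2/8)$.
\end{lemma}
\begin{proof}
Reveal the first $\lceil q/2\rceil$ columns one at a time, and put
$z=\rho q/2\le q/4$. Before each step, the revealed columns span a space of
dimension $d\le q/2$. There are $d$ coordinates that determine a vector in this
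space. Hence the next column lies in the space with probability at most
$(1-\rho)^{q-d}\le e^{-z}$. If $\xi\in\{0,1\}$ is the increase in rank in this
step, the conditional expectation of $2^{-q\xi}$ is therefore at most
\[
e^{-z}+2^{-q}(1-e^{-z})=e^{-z}\bigl(1+2^{-q}(e^z-1)\bigr)
\le e^{-z}(1+z/2)\le e^{-z/2}.
\]
Here we used $e^z-1\le ze^z$ and $2^{-q}e^{q/4}\le1/2$. Multiplying over the
steps gives a bound of $e^{-zq/4}$. The remaining columns can only increase the
rank.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $A_1,\dots,A_r$ be independent and uniform, and let $\beta$ be the
probability that the linear form $F(\cdot,A_1,\dots,A_r)$ is zero. Then
$\beta\le\exp(-q^r/2^{r+2})$.
\end{lemma}
\begin{proof}
Write $x=(x_0,x_1,y)$ with $y=(y_2,\dots,y_r)$. For each $y$, define the
$q\times q$ matrix
\[
W_y(x_1,x_0)=\prod_{i=2}^rA_i(x_0,x_1,y_{-i}).
\]
The coefficient of $A_0(x_1,y)$ in $F$ is $\sum_{x_0}W_y(x_1,x_0)A_1(x_0,y)$.
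So the form is zero exactly when $A_1(\cdot,y)\in\ker W_y$ for every $y$. Given
$A_2,\dots,A_r$, the vectors $A_1(\cdot,y)$ are independent and uniform. Thus
\[
\beta=\E\prod_y2^{-\rk W_y}.
\]

Each $W_y$ is distributed as the matrix $W$ of Lemma~\ref{lem:matrix} with
$\rho=2^{1-r}$. For $a\in\Z_q$, let $Y_a$ consist of the $q^{r-2}$ vectors $y$
whose coordinates sum to $a$. Distinct $y,y'\in Y_a$ differ in at least two
coordinates, so $y_{-i}\ne y'_{-i}$ for every $i$. The matrices $W_y$ with
$y\in Y_a$ therefore depend on disjoint sets of input bits, and are
independent. By H\"older's inequality with $q$ factors,
\[
\beta\le\prod_{a\in\Z_q}\Bigl(\E\prod_{y\in Y_a}2^{-q\rk W_y}\Bigr)^{1/q}
=\bigl(\E\,2^{-q\rk W}\bigr)^{q^{r-2}}\le\exp(-\rho q^r/8).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
Apply Lemma~\ref{lem:bns} to $f=(-1)^F$. By multilinearity,
\[
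\sum_{\omega\in\{0,1\}^r}F(A_0,A_1^{\omega_1},\dots,A_r^{\omega_r})
=F(A_0,A_1^0+A_1^1,\dots,A_r^0+A_r^1).
\]
The inner expectation in the lemma is $1$ if this linear form in $A_0$ is zero,
and $0$ otherwise. The sums $A_i^0+A_i^1$ are independent and uniform. So
Lemma~\ref{lem:bias} gives
\begin{equation}\label{eq:disc}
\Bigl|\E\Bigl[(-1)^F\prod_i\varphi_i\Bigr]\Bigr|\le\beta^{1/2^r}
\le\exp(-q^r/4^{r+1})
\end{equation}
for all $[-1,1]$-valued functions $\varphi_i$ not depending on $A_i$.

Next we account for the simplices that are not transversals. An $(r+1)$-set
with faces of two different types meets every part, and so is a transversal.
Whether any other $(r+1)$-set is a simplex therefore depends on at most one
$A_i$. It follows that $s(H)\equiv F+\sum_ig_i(A_i)\pmod2$ for some functions
$g_i$. The factor $(-1)^{g_i(A_i)}$ can be absorbed into any $\varphi_j$ with
$j\ne i$. Hence~\eqref{eq:disc} also holds with $s(H)$ in place of $F$.

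Finally, fix the coins of the algorithm. The protocol of Lemma~\ref{lem:sim}
has at most $2^{k^2BT+r+1}$ transcripts, each of which determines the answer
$b$. Summing over the transcripts gives
$\E(-1)^{s(H)+b}\le2^{k^2BT+r+1}\exp(-q^r/4^{r+1})$. The left side equals
$2\Pr[b\equiv s(H)]-1$.
\end{proof}

\subsection{Detection Lower Bound}\label{sec:detection}

\begin{proposition}\label{prop:detect}
There is an $M\ge q^r\,2^{-O(\sqrt{\log q})}$, where the implied constant is
absolute, such that every $T$-round detection algorithm yields an NOF protocol
for $\DISJ_{r+1,M}$ of cost at most $k^2BT+r+1$. The protocol is deterministic
if the algorithm is. It runs the algorithm only on hypergraphs with no untyped
edges.
\end{proposition}
\begin{proof}
By Behrend's theorem~\cite{Beh}, there is a set $\Lambda$ of
$q\,2^{-O(\sqrt{\log q})}$ integers in $[0,q/2)$ in which $a+c=2b$ implies
$a=b=c$. Both sides of this equation lie in $[0,q)$, so the implication also
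holds in $\Z_q$. We use the universe
\[
U=\Bigl\{x\in\Z_q^{r+1}:\ \sum_ix_i=0\ \text{ and }\ x_1+2x_2\in\Lambda\Bigr\}.
\]
Choosing $x_2,\dots,x_r$, then $x_1$, and then $x_0$ shows that
$M=|U|=|\Lambda|\,q^{r-1}$.

Given $X_0,\dots,X_r\subseteq U$, let the edges of type $i$ be the sets
$x_{-i}$ with $x\in X_i$, and include no other edges. Then $A_i$ depends only
on $X_i$. By Lemma~\ref{lem:sim}, it suffices to show that the simplices are
exactly the elements of $\bigcap_iX_i$.

Every element of the intersection is a simplex. Conversely, any two vertices of
a simplex share an edge and so lie in different parts. A simplex is therefore a
transversal $x$. Put $d=\sum_ix_i$, and let $x^{(i)}$ be obtained from $x$ by
subtracting $d$ from coordinate $i$. This is the only vector with coordinate
sum $0$ that has the face $x_{-i}$, so $x^{(i)}\in X_i\subseteq U$. With
$a=x_1+2x_2$, the cases $i=0,1,2$ give $a,\,a-d,\,a-2d\in\Lambda$. Hence $d=0$,
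and $x=x^{(i)}\in X_i$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
Take $k=n$ and $q=\lfloor n/(r+1)\rfloor$. For Item~1, condition on the untyped
edges of $H(n,r,1/2)$ and apply Proposition~\ref{prop:parity}. We have
$q^r/4^{r+1}=\Omega(n^r)$ and $k^2BT=O(c\,n^r)$, so the claim holds when $c$ is
small enough. Items~2 and~3 follow from Proposition~\ref{prop:detect} and
Theorem~\ref{thm:disj}, on dividing by $k^2B=\Theta(n^2\log n)$.
\end{proof}

\subsection{A Barrier to Stronger Lower Bounds}\label{sec:barrier}

The parity bound is a factor $n^{1/(r+1)}$ below the cost of enumeration. We
now show that any asymptotic improvement to it would give an explicit Boolean
function with no circuits of linear size and logarithmic depth. Finding such a
function is a problem that goes back to Valiant~\cite{Val} and is, to our
knowledge, open. The simulation is in the spirit of~\cite{DKO}.

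\begin{proposition}\label{prop:barrier}
Fix $r\ge3$, and view parity or detection as a Boolean function of the
$\binom nr$ edge indicators. If this function has fan-in-two circuits of size
$O(n^r)$ and depth $O(\log n)$, then the task can be solved deterministically
in $O(n^{r-2}/\log n)$ rounds of CLIQUE.
\end{proposition}
\begin{proof}
All vertices find the same circuit by exhaustive search. Binary trees of copy
gates reduce the fan-out to two, leaving size $O(n^r)$ and depth $O(\log^2n)$.
The inputs form level $0$, and the level of a gate is the length of the longest
path to it from an input. Let $w_t$ be the size of level $t$. Assign each input
to a vertex in its $r$-set, and divide each later level evenly among the
vertices. Every vertex then owns $O(1+w_t/n)$ members of level $t$.

Form a bipartite multigraph with one edge for each wire. The edge joins the
pair (level, owner) of the wire's source, on the left, to the pair (level,
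owner) of its target, on the right. Split each node of degree $d$ into
$\lceil d/n\rceil$ nodes of degree at most $n$. By K\H{o}nig's theorem, the
result has a proper edge coloring with colors $1,\dots,n$. Each color then
appears $O(1+w_t/n^2)$ times at each original node of level $t$.

Process the levels in order. At level $t$, each vertex $u$ first sends the
values of the wires of color $u$ that enter level $t$ to the owners of their
targets. The owners evaluate their gates. They then send the value of each
outgoing wire to the vertex named by its color. Every link carries
$O(1+w_t/n^2)$ bits, in an order known in advance. The total number of rounds
is $\sum_tO(1+w_t/(n^2B))=O(\log^2n+n^{r-2}/\log n)$. The owner of the output
gate outputs its value, and all other vertices output $0$.
\end{proof}

\section{Simplex Counting and Detection in Sparse Hypergraphs}\label{sec:sparse}

We now let the rank depend on $n$. Implied constants do not depend on $r$
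unless $r$ is explicitly fixed.

\begin{theorem}\label{thm:sparse}
Consider deterministic or randomized counting, deterministic or randomized
parity, or deterministic detection. Let $T(n,r)$ be the complexity of the task
in sparse $r$-uniform hypergraphs in the PC model. Then
\[
1+T(n,r)=n\cdot2^{-\Theta(r+(\log n)/r)}\qquad\text{for }3\le r\le\log n,
\]
and $T(n,r)=O(1)$ for $r\ge2\log n$. Moreover,
\[
n\cdot2^{-(4+o(1))\sqrt{\log n}}\ \le\ \max_{r\ge3}T(n,r)\ \le\
n\cdot2^{-(1-o(1))\sqrt{\log n}}.
\]
\end{theorem}

\subsection{Counting Algorithms}

In this subsection, $N\le n^{O(1)}$ is a known upper bound on the size of $H$.
Order the vertices by increasing degree, breaking ties by ID, and write $\prec$
for this order. After $O(1)$ rounds, each vertex knows the restriction of
$\prec$ to itself and its neighbors. The first vertex of a set \dft{leads} that
set. Because the degrees sum to at most $N$, every non-isolated vertex $v$
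satisfies
\begin{equation}\label{eq:later}
|\{u:u\succ v\}|\le N/\deg(v).
\end{equation}

\begin{proposition}\label{prop:small}
Simplices can be enumerated deterministically in $O(rN^{1-1/r})$ rounds of PC.
\end{proposition}
\begin{proof}
By~\eqref{eq:later}, a vertex of degree $d\ge1$ leads at most
$\min\{d,(N/d)^{r-1}\}\le N^{1-1/r}$ edges. Each vertex sends the edges it
leads to all its neighbors, using $r$ IDs per edge. Consider a simplex
$S=\{v_0\prec\dots\prec v_r\}$. The only face that does not contain $v_1$ is
$S\setminus\{v_1\}$, and $v_0$ leads it. So $v_1$ now knows all faces of $S$.
Each vertex outputs the simplices in which it comes second.
\end{proof}

The second algorithm becomes faster as the rank grows. The
identity~\eqref{eq:telescope} on which it rests is the one behind Grolmusz's
protocol~\cite{Gro}.

\begin{proposition}\label{prop:large}
There is a deterministic PC algorithm with $O(1+rN/2^r)$ rounds in which every
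vertex learns the number of simplices that it leads.
\end{proposition}
\begin{proof}
For a set $S=\{v_0\prec\dots\prec v_r\}$, let $b_i(S)=1$ if
$S\setminus\{v_i\}\in E$, and $b_i(S)=0$ otherwise. The \dft{pattern} of $S$ is
$\pi(S)=(b_1(S),\dots,b_r(S))$. A vector in $\{0,1\}^r$ is \dft{admissible} if
it has at least two ones. There are $2^r-r-1>2^{r-2}$ admissible vectors.

Call $S$ a \dft{candidate} of $v$ if $v$ leads $S$ and $\pi(S)$ is admissible.
A candidate is the union of two edges containing $v$, so $v$ knows the order of
its members. Its pattern refers only to faces containing $v$. Thus $v$ knows
all its candidates and their patterns. Each candidate consists of an edge
containing $v$ together with one vertex later than $v$. By~\eqref{eq:later},
$v$ has at most $N$ candidates.

\emph{Step 1: announcing missing patterns.}
Order all $(r+1)$-sets lexicographically by their sorted lists of IDs. Vertex
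$v$ cuts this order into intervals that each contain at most $2^{r-2}$ of its
candidates, using at most $N/2^{r-2}$ cut points. For each interval, it selects
the lexicographically first admissible vector that is not the pattern of any of
its candidates in the interval. This is one of the first $N+1$ admissible
vectors, so its index has $O(\log n)$ bits. A cut point is described by $r+1$
IDs. Vertex $v$ sends the cut points and indices to all its neighbors in
$O(1+rN/2^r)$ rounds.

For any $(r+1)$-set $S$ led by $v$, let $p(S)$ be the vector that $v$ selected
for the interval containing $S$. Then $\pi(S)\ne p(S)$. For a candidate this
holds by the choice of $p(S)$. For any other set it holds because $\pi(S)$ is
not admissible.

Let $i_1<\dots<i_z$ be the positions of the zeros of $p(S)$. For $0\le j\le z$,
let $p^j$ be the vector whose zeros are exactly at $i_1,\dots,i_j$. Let
$f_j(S)$ be the indicator that $b_0(S)=1$ and $\pi(S)=p^j$. Then $f_0(S)$
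indicates that $S$ is a simplex, and $f_z(S)=0$ because $p^z=p(S)$. With
$g_j=f_{j-1}+f_j$, we obtain
\begin{equation}\label{eq:telescope}
f_0(S)=\sum_{j=1}^z(-1)^{j-1}g_j(S).
\end{equation}
When $z=0$, both sides are zero. We assign the $j$th term to the vertex
$v_{i_j}$.

\emph{Step 2: returning partial sums.}
We claim that each vertex $u$ can compute all nonzero terms assigned to it. Let
$u=v_{i_j}$. Then $g_j(S)$ is the indicator that $b_0(S)=1$ and that $\pi(S)$
agrees with $p^j$ outside position $i_j$. This condition refers only to faces
that contain $u$.

If $g_j(S)=1$, then $\pi(S)$ has a one wherever $p(S)$ does. There are at least
two such positions. So $S$ is a candidate of $v$, and it is the union of two
edges that contain both $u$ and $v$. It therefore suffices for $u$ to examine
the sets consisting of itself and $r$ of its neighbors. For each of these, $u$
knows the order of the members, the leader's announcement, and all faces
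containing $u$. This proves the claim.

For each neighbor $v$, vertex $u$ sends $v$ the sum of the terms assigned to
$u$ by sets that $v$ leads. Each candidate of $v$ contributes at most one term,
so the sum has absolute value at most $N$. Sending it takes $O(1)$ rounds.
By~\eqref{eq:telescope}, the numbers received by $v$ add up to the number of
simplices that $v$ leads.
\end{proof}

\subsection{Matching Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $m=\max\{r,(\log n)/r\}$, so that $m\ge\sqrt{\log n}$. Take $N=c_0n$, and
use the faster of Propositions~\ref{prop:small} and~\ref{prop:large}. This
solves counting, and hence the other tasks, deterministically in
$O(1+nm2^{-m})$ rounds. All three upper bounds follow.

For the lower bounds, put
\[
Q=\Bigl(\frac n{r(r+1)}\Bigr)^{1/r},\qquad q=\lfloor Q\rfloor,\qquad k=(r+1)q.
\]
If $q<2$, then $n<r(r+1)2^r$, and $1+T(n,r)\ge n2^{-O(r)}$ holds trivially.
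Suppose that $q\ge2$. A $k$-vertex hypergraph with no untyped edges has size at
most $r(r+1)q^r\le n$, so Lemma~\ref{lem:pad} applies to it. For parity and
counting, we use Proposition~\ref{prop:parity} with no untyped edges. For
deterministic detection, we use Proposition~\ref{prop:detect} and
Theorem~\ref{thm:disj}. In each case
$k^2B\,T(n,r)+r+3\ge q^r4^{-r}2^{-O(\sqrt{\log q})}$, and therefore
\begin{equation}\label{eq:main}
1+T(n,r)\ \ge\ \frac{q^r}{q^2\,4^r\,r^2\log n}\cdot2^{-O(\sqrt{\log q})}.
\end{equation}

Since $q\ge Q/2$, we have $q^r\ge n2^{-O(r)}$. Also
$1\le\log q\le(\log n)/r$ and $\log\log n\le r+(\log n)/r$. So~\eqref{eq:main}
gives $1+T(n,r)\ge n2^{-O(r+(\log n)/r)}$.

Finally, take $r=\lfloor\sqrt{\log n}\rfloor$. Then
$\log q=(1+o(1))\sqrt{\log n}$ and
$q^r\ge Q^r(1-1/Q)^r=\Omega(n/\log n)$. The factors $q^2$ and $4^r$
in~\eqref{eq:main} are each $2^{(2+o(1))\sqrt{\log n}}$, and the remaining
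losses are $2^{o(\sqrt{\log n})}$. This gives the lower bound on the maximum.
\end{proof}

\begin{remark}
Simplices can also be enumerated in $O(\Delta)$ and $O(\mu r+\log n)$ rounds of
PC according to~\cite{ARS}, where $\Delta$ is the maximum degree and $\mu$ is
the maximum density defined there. Both parameters are at most the size of the
hypergraph. Our instances of rank $\lfloor\sqrt{\log n}\rfloor$ therefore rule
out, for every $\varepsilon>0$, algorithms for counting or deterministic
detection with $\Delta^{1-\varepsilon}(r\log n)^{O(1)}$ or
$\mu^{1-\varepsilon}(r\log n)^{O(1)}$ rounds of PC.
\end{remark}

\subsection{Separating Enumeration from Counting}

The speedup of Proposition~\ref{prop:large} has no analogue for enumeration.

\begin{theorem}\label{thm:enum}
Let $r=\lceil2\log n\rceil$. Randomized simplex enumeration in sparse
$r$-uniform hypergraphs requires $\Omega(n/\log^5n)$ rounds of PC.
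\end{theorem}
\begin{proof}
Let $j$ be the largest integer with $r\binom{r+j}r\le n$, and put $k=r+j$. We
have $j<r$, because $\binom{2r}r\ge2^r>n$. We also have $j=\Omega(r)$. Indeed,
for $i=\lfloor cr\rfloor$ with a small constant $c>0$,
$\binom{r+i}i\le(e(r+i)/i)^i\le2^{r/4}=O(\sqrt n)$. Hence
$\binom{k+1}r/\binom kr=(k+1)/(j+1)=O(1)$, and the maximality of $j$ gives
$\binom kr=\Theta(n/r)$. The number of $(r+1)$-subsets of a $k$-set is then
$L=\binom kr\,j/(r+1)=\Theta(n/r)$.

Every $k$-vertex hypergraph has size at most $n$. By Lemma~\ref{lem:pad}, it
suffices to consider a $T$-round CLIQUE algorithm on $k$ vertices. Include each
$r$-set as an edge independently with probability $1-1/r$. Fix the coins so
that the algorithm is correct with probability at least $2/3$ on this input.

Each $(r+1)$-set is a simplex with probability $(1-1/r)^{r+1}\ge1/8$. It shares
a face with at most $k^2$ sets of the same size, including itself, so $s(H)$
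has variance at most $k^2L$. By Chebyshev's inequality, $s(H)\ge L/16$ with
probability $1-o(1)$.

Say that the output of a vertex $v$ \dft{asserts} an $r$-set if that set avoids
$v$ and is a face of a set listed by $v$. Put $t=rk(BT+1)$, and condition on
the edges containing $v$. The output of $v$ is now determined by the messages
it receives, so it takes at most $2^{kBT}$ values. For a fixed value that
asserts at least $t$ sets, the probability that all of them are edges is at
most $e^{-t/r}$. The probability that some vertex asserts at least $t$ sets,
all of them edges, is thus at most $k\,2^{kBT}e^{-t/r}\le ke^{-k}=o(1)$.

For large $n$, there is therefore an input with at least $L/16$ simplices on
which the algorithm is correct and every vertex asserts fewer than $t$ sets. A
vertex $v$ lists fewer than $t$ simplices that contain $v$, since their faces
avoiding $v$ are distinct. It also lists fewer than $t$ simplices that avoid
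$v$, since each has $r+1$ asserted faces and each face lies in at most $j<r$
simplices. Hence $L/16\le2kt=2rk^2(BT+1)$. This gives
$T=\Omega(n/(r^4B))=\Omega(n/\log^5n)$.
\end{proof}

\subsection{Randomized Detection}

Theorem~\ref{thm:sparse} does not cover randomized detection, and we do not
determine its complexity. We prove a weaker lower bound and show that a
near-linear one is equivalent to a statement about disjointness.

\begin{theorem}\label{thm:rand}
Randomized detection in sparse hypergraphs of rank
$\lfloor\sqrt{\log n}\rfloor$ requires $\sqrt n\cdot2^{-O(\sqrt{\log n})}$
rounds of PC. Moreover, the following are equivalent.
\begin{enumerate}
\item[(a)] For some $\varepsilon>0$, randomized detection in sparse $r$-uniform
hypergraphs takes $O(n^{1-\varepsilon})$ rounds of PC, uniformly in $r\ge3$.
\item[(b)] For some constants $\ell\ge2$ and $\delta>0$, the randomized NOF
complexity of $\DISJ_{\ell,M}$ is $O(M^{1-\delta})$.
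\end{enumerate}
\end{theorem}
\begin{proof}
For the lower bound, choose $q$ and $k$ as in the proof of
Theorem~\ref{thm:sparse}, and apply Lemma~\ref{lem:pad} and
Proposition~\ref{prop:detect}. We have $M=n\,2^{-O(\sqrt{\log n})}$, while
$k^2B$ and $(r+1)2^{r+1}$ are both $2^{O(\sqrt{\log n})}$. The claim follows
from the randomized bound in Theorem~\ref{thm:disj}.

Assume (a), with $\varepsilon\le1$, and fix $r=\lceil4/\varepsilon\rceil$. For
a given $q$, take $n=r(r+1)q^r$ and $k=(r+1)q$. Lemma~\ref{lem:pad} and
Proposition~\ref{prop:detect} give a disjointness protocol on $q^{r-o(1)}$
elements of cost $O(q^{2+r(1-\varepsilon)}\log q)=O(q^{r-2}\log q)$. An
instance on $M$ elements fits into this universe for some $q=M^{1/r+o(1)}$. So
(b) holds with $\ell=r+1$ and $\delta=1/r$.

Assume (b), with $\delta<1$. By Newman's theorem~\cite{New}, shared coins can
be replaced by private coins at an additive cost of $O(\log M)$ bits.
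Proposition~\ref{prop:small} handles $r\le\ell$ in $O(n^{1-1/\ell})$ rounds,
and Proposition~\ref{prop:large} handles $r\ge2\log n$ in $O(1)$ rounds. So let
$\ell<r<2\log n$.

Put $\eta=\delta/(\ell+2)$, and call a vertex \dft{heavy} if its degree exceeds
$n^{1-\eta}$. There are at most $h=c_0n^\eta$ heavy vertices. Every vertex
tells its neighbors whether it is heavy. Those that are not heavy also send
their neighbors all their incident edges, which takes $O(n^{1-\eta}\log n)$
rounds. As in~\cite{ARS}, a simplex containing such a vertex is then known to
its other vertices.

It remains to detect simplices whose vertices are all heavy. For each set
$P=\{u_1,\dots,u_\ell\}$ of heavy vertices, let $U_P$ be the family of
$(r+1)$-sets $S\supseteq P$ of heavy vertices such that $S\setminus\{v\}\in E$
for all $v\in S\setminus P$. Since $|S\setminus P|\ge2$, each such $S$ is the
union of two edges containing $P$. Hence every member of $P$ knows $U_P$. If
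$U_P$ is nonempty, the members of $P$ are pairwise neighbors. Each $S\in U_P$
is an edge together with a heavy vertex, so $|U_P|=O(n^{1+\eta})$.

Let $X_i=\{S\in U_P:S\setminus\{u_i\}\in E\}$. Every $u_j$ with $j\ne i$ knows
$X_i$, and $\bigcap_iX_i$ is the family of simplices that contain $P$ and have
only heavy vertices. So the members of $P$ hold an NOF instance of
disjointness. Whenever $U_P$ is nonempty, they run the protocol from (b),
sending each blackboard bit to one another. Taking the majority of $O(\log n)$
runs reduces the error to $1/(3h^\ell)$.

All of the at most $h^\ell$ instances run in parallel, with each bit labeled by
its set $P$. One step of all instances takes $O(h^\ell)$ rounds. The total is
$O(n^{\ell\eta+(1+\eta)(1-\delta)}\log n)=O(n^{1-\eta}\log n)$ rounds, which
proves (a).
\end{proof}

\section{Discussion and Future Work}\label{sec:conclusion}

At fixed rank in the CLIQUE model, the length of the output accounts for at
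most a factor $O(n^{1/(r+1)})$ of the cost of simplex enumeration. The rest is
needed even to compute one bit of the count. In sparse hypergraphs in the PC
model, replacing enumeration by counting saves a factor
$2^{\Theta(\sqrt{\log n})}$ in the worst case over all ranks, and it removes
all but a constant number of rounds at rank $\lceil2\log n\rceil$.

Our bounds place the constant in the exponent between $1$ and $4$. The gap has
two sources. The lower bound loses $4^r$ where the algorithm gains $2^r$. The
lower bound also loses $n^{2/r}$ in addition to this factor, whereas the
algorithms gain either $n^{1/r}$ or $2^r$ but not both.

\begin{question}
Is there a constant $c$ such that counting simplices in sparse hypergraphs has
worst-case complexity $n\cdot2^{-(c+o(1))\sqrt{\log n}}$ in PC? If so, what is
$c$?
\end{question}

For randomized detection, Theorem~\ref{thm:rand} ties the sparse case to
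statement~(b), which is open as far as we know. At fixed rank, the square root
in Theorem~\ref{thm:disj} leaves us with no nontrivial randomized bound when
$r$ is $3$ or $4$. Our reduction merges each part into a single player, and an
argument that keeps the vertices separate might do better.

\begin{question}
Does randomized simplex detection in $3$-uniform hypergraphs require
$n^{\Omega(1)}$ rounds of CLIQUE?
\end{question}

\subsection{Further Directions}

Our lower bounds for parity and detection use the fact that the input is much
larger than what the network can transmit in one round. They do not extend to
the EDGE CLIQUE and related models of~\cite{ARS}, in which every edge is also a
channel. It would be interesting to know how counting and enumeration compare
in those models. It would also be interesting to know which other
sub-hypergraphs can be counted quickly at large rank by announcing missing
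patterns.

\end{document}
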